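\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Fm}{F_{\max}}
\newcommand{\Ntr}{N^{\mathrm{tr},i}_{j,p}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof, with a Correction, of the Regret Bound for Cooperative Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the $\tilde O(M\Fm T^{(2\alpha+D)/(3\alpha+D)})$ regret bound of Tekin and van der Schaar for their cooperative contextual bandit algorithm CLUP. The proof consists of a counting argument, one concentration event and one chain of inequalities. The original statement needs a correction: we show that with the printed parameters CLUP can have linear regret. It is enough to evaluate the control functions at the horizon $T$, which is already an input of the algorithm. With this change we prove the full original bound, with smaller constants, for every sequence of contexts and under the original assumptions. The same argument proves the bound with time-varying control functions once two bookkeeping rules are amended.
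\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper we revisit the cooperative contextual bandit problem of Tekin and van der Schaar \cite{TS15}. Each of $M$ learners observes a context and then either pulls one of its own arms or pays to call another learner, which pulls an arm on its behalf. A recommender system, for example, may offer one of its own items or ask a partner to choose one. The caller sees the reward but not the arm. The difficulty is that the called learner is itself still learning, so its past answers may misrepresent what it can deliver.

The algorithm CLUP of \cite{TS15} deals with this by {\em training} a learner before evaluating it. The main theorem \cite[Theorem~1]{TS15} bounds the regret of each learner for arbitrary context arrivals. Its proof sorts arms and learners into suboptimal and near optimal ones, bounds how often a called learner picks a suboptimal arm, passes this to the caller by Markov's inequality, and optimizes over auxiliary parameters.

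None of these steps is needed. If the estimates of a learner are accurate to within $\delta$, the arm it regards as best is within $2\delta$ of its best arm. To a caller, such a learner looks like one more arm with bias at most $2\delta$. Repeating the comparison at the caller bounds the loss in an exploitation slot by $6\delta$, plus a small term for the first few calls.

The theorem cannot be proved exactly as printed, because in that form it is false. We prove its full conclusion, including the explicit constants, under either of two repairs.
\begin{itemize}
\item Theorem~\ref{thm:main} leaves the algorithm untouched and replaces $t$ by $T$ in its control functions.
\item Theorem~\ref{thm:varying} keeps the control functions time-varying and amends two bookkeeping rules.
\end{itemize}
Neither repair restricts the rewards or the contexts, and neither gives the learners additional information.

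Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prob} states the model and the target bound. Section~\ref{sec:clup} describes CLUP and contains the whole of the main proof. Section~\ref{sec:varying} treats time-varying control functions. Section~\ref{sec:discuss} gives the counterexamples, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

The model, the algorithm and the bound come from \cite{TS15}. The companion paper \cite{TS13} analyzes a similar algorithm through the same division into suboptimal and near optimal selections, and \cite{TS15b} applies the three-phase design to content aggregation. We know of no earlier proof for CLUP that avoids this division, and of no earlier counterexample. Our Lemma~\ref{lem:count}(i) is the count in \cite[Lemma~1]{TS15}, which we prove again. Table~\ref{tab:comp} compares the two analyses. We do not treat DCZA, the adaptive partitioning algorithm of \cite{TS15}.

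Our tools are standard for a single learner. Fixing an exploration quota from the horizon, and arguing deterministically on one ``clean event'', is the textbook analysis of explore-first algorithms \cite[Ch.~1]{Sli19}. Estimating from exploration samples only, as we do for calls in Section~\ref{sec:varying}, is a feature of Epoch-Greedy \cite{LZ07}.

Another line of work studies learners that choose among other learners \cite{ALNS17,KWS22,Hou24}. The closest argument to ours is that of Kao, Wei and Subramanian \cite{KWS22}. They bound the error of a leader's sample mean by the follower's average regret plus a martingale term, and our inequality (\ref{eqn:sandwich}) uses the same idea. Their bandit result concerns an upper confidence bound algorithm without contexts, and does not cover CLUP.

\begin{table}[t]
\centering
\caption{Comparison of the two analyses}
\label{tab:comp}
\setlength{\tabcolsep}{.4em}
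\begin{tabular}{|l|c|c|}
\hline
 & \cite{TS15} & This work\\
\hline
Sets of suboptimal choices and arms & yes & no\\
Auxiliary parameters to optimize & $A,\theta,\phi$ & none\\
Concentration arguments & one per level & one\\
Markov bound on wrong answers & yes & no\\
Coefficients of the bound, in $M$ & quadratic & linear\\
\hline
\end{tabular}
\end{table}

\section{Problem Formulation}\label{sec:prob}

There are $M$ learners. Learner $i$ has a private set ${\cal F}_i$ of $F_i$ arms, where $1\le F_i\le\Fm$ and $\Fm$ is known. Its set of {\em choices} ${\cal K}_i$ consists of these arms and the $M_i:=M-1$ other learners. Choice $k$ has a known cost $d^i_k\in[0,1]$. We put
\[
K_i:=F_i+M_i,\qquad Z_i:=K_i+M_i\Fm .
\]

In slot $t=1,\ldots,T$, learner $i$ receives a context $x_i(t)\in[0,1]^D$ and makes a choice. The sequence of contexts is arbitrary. If the choice is a learner $j$, then $j$ pulls one of its arms for $x_i(t)$ and both learners see the reward. Each pull of an arm $f$ for a context $x$ draws a fresh reward in $[0,1]$ with unknown mean $\pi_f(x)$.

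\begin{assumption}\label{ass:holder}
There are $L,\alpha>0$ such that $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|_2^\alpha$ for all $f,x,x'$. The learners know $\alpha$ but need not know $L$.
\end{assumption}

\subsection{The Complete Information Benchmark}

The value of learner $j$ is $\pi_j(x):=\max_{f\in{\cal F}_j}\pi_f(x)$. The benchmark for learner $i$ makes a choice $k^*_i(x)$ that maximizes $\pi_k(x)-d^i_k$ over $k\in{\cal K}_i$.

\subsection{The Regret and the Target Bound}

Fix a learner $i$. Suppose that in slot $t$ it has context $x$ and makes choice $a$, and that arm $f$ is pulled as a result. With $k^*=k^*_i(x)$, its loss is
\[
\ell_t:=\big(\pi_{k^*}(x)-d^i_{k^*}\big)-\big(\pi_f(x)-d^i_a\big)\in[0,2].
\]
Its regret is $R_i(T):=\mathrm{E}\sum_{t\le T}\ell_t$. Let
\begin{gather*}
\gamma:=\frac1{3\alpha+D},\qquad z:=2\alpha\gamma,\qquad \kappa:=\frac{2\alpha+D}{3\alpha+D},\\
h(t):=t^z\log t,\qquad \Lambda:=LD^{\alpha/2},\qquad \beta_2:=\textstyle\sum_{n\ge1}n^{-2}.
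\end{gather*}
Logarithms are natural, and $\kappa=1-z/2=z+\gamma D$. The bound asserted in \cite[Theorem~1]{TS15} is $R_i(T)\le B_i(T)$, where
\begin{align}
B_i(T):={}&2^{D+1}Z_iT^\kappa\log T\notag\\
&+2^{D+1}(F_i+2M_i+2M_i\Fm\beta_2)T^{\gamma D}\notag\\
&+\Big(6\Lambda+\frac{4\Lambda+8+4K_iM_i\Fm\beta_2}{\kappa}\Big)T^\kappa\notag\\
&+4K_i\beta_2 .\label{eqn:target}
\end{align}

\section{The Uniform Partitioning Algorithm}\label{sec:clup}

CLUP cuts $[0,1]^D$ into $m^D\le2^DT^{\gamma D}$ cubes of side $1/m$, where $m:=\lceil T^\gamma\rceil$. A context on a boundary is assigned to one of its cubes, the same for the caller and the called learner. By Assumption~\ref{ass:holder}, each $\pi_f$ varies within a cube by at most
\[
\eta:=\Lambda T^{-z/2}.
\]

For each cube $p$ and choice $k$, learner $i$ keeps a list of rewards, initially empty, with length $N^i_{k,p}$ and mean $\bar r^i_{k,p}$. We write $N^i_p:=\sum_{k\in{\cal K}_i}N^i_{k,p}$. For each other learner $j$ it also keeps a training counter $\Ntr$, initially zero. Three {\em control functions} $D_1,D_2,D_3$ set quotas for these numbers. An arm $f\in{\cal F}_j$ is {\em under-explored} in $p$ at slot $t$ if $N^j_{f,p}\le D_1(t)$. We call learner $j$ {\em ready} in $p$ if it has no such arm.

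When $x_i(t)\in p$, learner $i$ goes through the following steps until it has made a choice.
\begin{enumerate}
\item {\em Exploration of arms.} Pull an arm of ${\cal F}_i$ that is under-explored in $p$, if there is one.
\item {\em Training.} For each $j$ with $\Ntr\le D_2(t)$, {\em refresh} the counter to $N^j_p-N^i_{j,p}$. If some $j$ still has $\Ntr\le D_2(t)$, call one such $j$ and add one to $\Ntr$.
\item {\em Exploration of learners.} Call a learner $j$ with $N^i_{j,p}\le D_3(t)$, if there is one.
\item {\em Exploitation.} Make a choice $k$ maximizing $\bar r^i_{k,p}-d^i_k$.
\end{enumerate}
A learner $j$ that is called for a context in $p$ pulls an under-explored arm if it has one. If it is ready, it pulls an arm maximizing $\bar r^j_{f,p}$. Ties may be broken in any way.

The lists are updated at the end of the slot. Every reward joins the owner's list for the arm that produced it. The reward of a call in Step 3 or 4 also joins the caller's list for the called learner.

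We take $D_2=\Fm D_1$ and $D_3=D_1$, as in \cite{TS15}. The choice printed there is $D_1(t)=h(t)$. In this section we use $D_1(t)=H:=h(T)$.

\subsection{Analysis of the Regret}

The first lemma counts the slots spent on learning. It also shows that only the first $c:=2M_i\Fm$ entries in a list for another learner can be collected before that learner is ready.

\begin{lemma}\label{lem:count}
(i) If $D_1\ge0$ is nondecreasing, then by slot $t$ learner $i$ makes at most $Z_i(D_1(t)+1)$ choices in Steps 1--3 in each cube.

(ii) If $D_1\equiv H$ and learner $i$ gets past Step 2 in $p$ with $N^i_{j,p}\ge c$, then learner $j$ is ready in $p$.
\end{lemma}
\begin{IEEEproof}
We always have
\begin{equation}\label{eqn:inv}
\Ntr+N^i_{j,p}\le N^j_p .
\end{equation}
Indeed, a refresh gives equality, a call from $i$ to $j$ in $p$ adds one to both sides, and nothing else changes the left side. In particular, a refresh never lowers $\Ntr$.

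(i) A choice in Step 1 or 3 raises one of $K_i$ counters from a value at most $D_1(t)$. A choice in Step 2 raises one of $M_i$ counters from a value at most $\Fm D_1(t)$.

(ii) Suppose that $j$ is not ready in $p$. The quota is constant, so $j$ has never been ready there. Hence in $p$ it has called nobody and has pulled only under-explored arms, at most $M$ times per slot. Thus $N^j_p\le\Fm(H+M)$. Past Step 2 we have $\Ntr>\Fm H$, so (\ref{eqn:inv}) gives $N^i_{j,p}<M\Fm\le c$.
\end{IEEEproof}

The next lemma is the only probabilistic step. For $n>0$ let
\[
w(n):=\sqrt{\frac{3\log T}{2n}},\qquad \delta(n):=\eta+w(n).
\]

\begin{lemma}\label{lem:clean}
Suppose that $m^DZ_i<T$. There is an event $G$ with $\mathrm{P}(G)\ge1-2M/T$ on which the following hold in every slot, for every cube $p$ and every $x\in p$.

(i) Consider a list in $p$ that is kept by learner $i$ or belongs to an arm. If it has mean $\bar r$ and $n\ge1$ entries, produced by arms $g_1,\ldots,g_n$, then
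\[
\Big|\bar r-\frac1n\sum_{s=1}^n\pi_{g_s}(x)\Big|\le\delta(n).
\]

(ii) If a ready learner $j$ answers a call in $p$ with arm $g$, and each of its arm lists in $p$ has at least $n$ entries, then $\pi_g(x)\ge\pi_j(x)-2\delta(n)$.
\end{lemma}
\begin{IEEEproof}
We use the Azuma--Hoeffding inequality \cite[Lemma~A.7]{CBL06}: if $\xi_1,\ldots,\xi_n$ are martingale differences, each confined to an interval of length one determined by the past, then $\mathrm{P}(|\sum_s\xi_s|>nw)\le2e^{-2nw^2}$ for $w>0$.

Reveal the rewards one at a time, in a fixed order within each slot. For a given list, let $\xi_s$ be its $s$th entry minus the mean of the pull that produced it, or $0$ if there is no such entry. Whether a reward joins the list is decided before it is drawn, so the inequality applies. It gives $|\sum_{s\le n}\xi_s|\le nw(n)$ except with probability $2T^{-3}$.

There are at most $m^DZ_i<T$ lists in question, each of length at most $MT$. Let $G$ be the event that the last bound holds for all these lists and all $n\le MT$. Then $\mathrm{P}(G^c)\le2M/T$. Moving the context of each pull to $x$ changes its mean by at most $\eta$, which proves (i). For (ii), every $f\in{\cal F}_j$ satisfies
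\[
\pi_g(x)+\delta(n)\ge\bar r^j_{g,p}\ge\bar r^j_{f,p}\ge\pi_f(x)-\delta(n)
\]
by (i), since $\delta$ is decreasing.
\end{IEEEproof}

We now make the same comparison at the caller.

\begin{lemma}\label{lem:exploit}
Let $D_1\equiv H$. On $G$, every exploitation slot of learner $i$ has $\ell_t\le6\delta(H)+2c/H$.
\end{lemma}
\begin{IEEEproof}
Since $\ell_t\le2$, we may assume that $c<H$. Let $x=x_i(t)\in p$, $\delta=\delta(H)$ and $\lambda=c/H$. All lists of learner $i$ in $p$ have more than $H$ entries, so all other learners are ready in $p$ by Lemma~\ref{lem:count}(ii).

Consider the list for a choice $k$. Every entry comes from an arm $g$ with $\pi_g(x)\le\pi_k(x)$. Every entry after the first $c$ also has $\pi_g(x)\ge\pi_k(x)-2\delta$. This is trivial if $k$ is an arm, and follows from Lemmas \ref{lem:count}(ii) and \ref{lem:clean}(ii) if $k$ is a learner. The first $c$ entries form a fraction less than $\lambda$ of the list, so Lemma~\ref{lem:clean}(i) gives
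\begin{equation}\label{eqn:sandwich}
\pi_k(x)-3\delta-\lambda\le\bar r^i_{k,p}\le\pi_k(x)+\delta .
\end{equation}
Let $a$ be the choice made, $f$ the arm pulled, and $k^*=k^*_i(x)$. Using in turn Lemma~\ref{lem:clean}(ii) (or $f=a$), (\ref{eqn:sandwich}), Step 4 and (\ref{eqn:sandwich}),
\begin{align}
\pi_f(x)-d^i_a&\ge\pi_a(x)-d^i_a-2\delta\notag\\
&\ge\bar r^i_{a,p}-d^i_a-3\delta\notag\\
&\ge\bar r^i_{k^*,p}-d^i_{k^*}-3\delta\notag\\
&\ge\pi_{k^*}(x)-d^i_{k^*}-6\delta-\lambda .\label{eqn:chain}
\end{align}
Hence $\ell_t\le6\delta+\lambda$.
\end{IEEEproof}

It remains to add up the losses. Put
\[
U_i(T):=2^{D+1}Z_i\big(T^\kappa\log T+T^{\gamma D}\big)\ge2m^DZ_i(H+1).
\]

\begin{theorem}\label{thm:main}
Let all learners run CLUP with $m=\lceil T^\gamma\rceil$, $D_1=D_3\equiv T^z\log T$ and $D_2\equiv\Fm T^z\log T$. For every sequence of contexts and every learner $i$,
\begin{align*}
R_i(T)&\le U_i(T)+(6\Lambda+8)T^\kappa+6M_i\Fm T^{1-z}+4M\\
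&\le B_i(T).
\end{align*}
In particular, $R_i(T)=\tilde O\big(M\Fm T^{\frac{2\alpha+D}{3\alpha+D}}\big)$.
\end{theorem}
\begin{IEEEproof}
If $m^DZ_i\ge T$, then $R_i(T)\le2T\le U_i(T)$. Otherwise $T\ge2$ and Lemma~\ref{lem:clean} applies. Steps 1--3 cost at most $U_i(T)$ by Lemma~\ref{lem:count}(i). The event $G^c$ contributes at most $2T\cdot2M/T=4M$. On $G$, exploitation costs at most
\[
6T\delta(H)+\frac{2cT}{H}=\Big(6\Lambda+6\sqrt{\tfrac32}\Big)T^\kappa+\frac{4M_i\Fm T^{1-z}}{\log T}
\]
by Lemma~\ref{lem:exploit}. Since $6\sqrt{3/2}<8$ and $4/\log2<6$, the first inequality follows. The second holds term by term: $U_i(T)$ is at most the first two lines of (\ref{eqn:target}), and $1-z<\kappa<1$, $6<4\beta_2$ and $M\le K_i$.
\end{IEEEproof}

\begin{remark}
The coefficient $K_iM_i\Fm$ in (\ref{eqn:target}) is quadratic in $M$. The first bound of Theorem~\ref{thm:main} has the linear dependence on $M\Fm$ that is announced in \cite{TS15}.
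\end{remark}

\section{Time-Varying Control Functions}\label{sec:varying}

We now keep $D_1(t)=D_3(t)=h(t)$ as printed in \cite{TS15}.

\subsection{The Amended Algorithm}

Let $n(t):=\lfloor h(t)\rfloor+1$. We change two rules.
\begin{itemize}
\item[(a)] In Step 2 there is no refresh, and $j$ is trained while $\Ntr<\Fm n(t)$.
\item[(b)] The reward of a call in Step 4 does not join the caller's list.
\end{itemize}
Omitting the refresh is suggested in a footnote of \cite{TS15}. Rule (a) also rounds the training quota up.

\subsection{Analysis of the Regret}

\begin{theorem}\label{thm:varying}
Let all learners run CLUP with $m=\lceil T^\gamma\rceil$, $D_1(t)=D_3(t)=h(t)$ and rules (a) and (b). For every sequence of contexts and every learner $i$,
\[
R_i(T)\le U_i(T)+(6\Lambda+C/\kappa)T^\kappa+4M\le B_i(T),
\]
where $C=16$ if $M\ge2$ and $C=6$ if $M=1$.
\end{theorem}
\begin{IEEEproof}
As before, assume that $m^DZ_i<T$. The count in Lemma~\ref{lem:count}(i) and the proof of Lemma~\ref{lem:clean} still apply, so only exploitation on $G$ remains. In place of (\ref{eqn:inv}) we have
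\[
\sum_{f\in{\cal F}_j}\big(n(t)-N^j_{f,p}\big)^+\le\Fm n(t)-\Ntr .
\]
This holds initially, and it survives any increase of $n(t)$ or of $N^j_{f,p}$. A training call is made only when the right side is at least one. It lowers the right side by one, and it lowers the left side by one unless that is already zero. Hence $j$ is ready whenever $i$ gets past Step 2.

By (b), the $s$th entry in the list for $j$ is collected in Step 3, at a slot $t'$ with $s-1\le h(t')$. As $j$ is then ready, each of its arm lists has at least $s$ entries. By Lemma~\ref{lem:clean}(ii), the entry comes from an arm within $2\delta(s)$ of $\pi_j(x)$, for every $x\in p$. Moreover,
\[
\frac1n\sum_{s=1}^n2\delta(s)\le2\delta(n)+2w(n).
\]
So at an exploitation slot $t>\sqrt T$, (\ref{eqn:sandwich}) and (\ref{eqn:chain}) hold with $\delta=\delta(h(t))$ and $\lambda=2w(h(t))$. This gives
\[
\ell_t\le6\eta+8w(h(t))\le6\eta+8\sqrt3\,t^{-z/2}.
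\]
Now $\sum_{t\le T}t^{-z/2}\le T^\kappa/\kappa$, the slots $t\le\sqrt T$ cost at most $2T^\kappa$, and $8\sqrt3+2<16$. If $M=1$ there are no calls, so $\ell_t\le2\delta(h(t))$, and $2\sqrt3+2<6$. In both cases $C\le8+4K_iM_i\Fm\beta_2$, which gives the comparison with $B_i(T)$.
\end{IEEEproof}

\section{Discussion}\label{sec:discuss}

We show that the printed theorem has to be changed. These results are not used above. Both examples have $M=2$ and rewards that do not depend on the context, so Assumption~\ref{ass:holder} holds with $L=1$. They use only the contexts $u=(0,\ldots,0)$ and $v=(1,\ldots,1)$, which lie in different cubes for $T\ge2$. All lists and counters below refer to the cube $p$ containing $u$.

\subsection{Necessity of a Correction}

The proof of \cite[Lemma~2]{TS15} asserts that training gives every arm of the called learner $h(t)$ samples. However, Step 2 tests only the total number of samples. When the quota grows, almost all of them may belong to one arm.

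\begin{theorem}\label{thm:linear}
For all $\alpha,D$ and all large $T$, there is an instance with $M=2$ and $\Fm=3$ on which CLUP with $D_1(t)=D_3(t)=h(t)$ and $D_2(t)=\Fm h(t)$ has $R_1(T)\ge T/4$.
\end{theorem}
\begin{IEEEproof}
All costs are zero. Learner 1 has one arm, which always pays $1/2$. Learner 2 has a good arm that always pays $1$ and two bad arms that always pay $0$. Let $\tau=\lfloor T^{3/4}\rfloor$. Then $h(\tau)=o(h(T))$, and $h(T)=o(\tau)$ because $z<2/3$. Set $x_2(t)=u$ for $t\le\tau$ and $x_1(t)=u$ for $t>T/2$. All other contexts are $v$.

Up to slot $\tau$, learner 2 pulls its good arm whenever it exploits. By Lemma~\ref{lem:count}(i), this arm collects at least $\tau-Z_2(h(\tau)+1)>3h(T)$ samples. Each bad arm collects at most $h(\tau)+1$. The first refresh by learner 1 therefore lifts its training counter above $3h(T)$, and it never trains learner 2 in $p$.

We claim that every call by learner 1 in $p$ returns $0$. Consider one, and suppose that all earlier ones did. Then all these calls, including the present one, are made in Step 3, since Step 4 prefers $1/2$ to $0$. So there are at most $h(T)+1$ of them, and the bad arms together have at most
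\[
h(T)+2h(\tau)+3\le2h(T/2)
\]
samples. Here we used $2h(T/2)/h(T)\to2^{1-z}>1$. Thus some bad arm is under-explored while the good arm is not, and the call returns $0$.

Learner 1 therefore earns at most $1/2$ in each slot after $T/2$, while the benchmark earns $1$.
\end{IEEEproof}

No call in $p$ is made in Step 4 in this example, so rule (b) alone would not help.

\subsection{Insufficiency of Better Training}

Rule (a) alone does not suffice either, although it makes the called learner ready for every recorded call. Many answers given under an early, small quota can fill the caller's list, and the caller then has no reason to call again.

\begin{theorem}\label{thm:stale}
Let $\alpha=1$ and $D=2$. Run CLUP with the printed control functions and without rule (b). Step 2 may be as printed, or without the refresh, or as in rule (a). For all large $T$ there is an instance with $M=\Fm=2$ on which $R_1(T)=\Omega(T^{41/50}/\log T)$, whereas $B_1(T)=O(T^{4/5}\log T)$.
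\end{theorem}
\begin{IEEEproof}
Here $z=2/5$. Let $\tau=\lfloor T^{9/20}\rfloor$ and
\[
q=\frac1{12(h(\tau)+1)}=\Theta\big(T^{-9/50}/\log T\big).
\]
Learner 1 has one arm $f$, with cost $q$. Learner 2 has arms $g$ and $b$. Arms $f$ and $g$ pay Bernoulli rewards with mean $3q$, arm $b$ always pays $q$, and all other costs are zero. Set $x_1(t)=u$ for $t\le\tau$ and for $t>T/2$. All other contexts are $v$.

Draw the successive rewards of $f$ and $g$ in $p$ in advance. Let $E_1$ be the event that the first $n(\tau)$ rewards of both arms are zero. Then $\mathrm{P}(E_1)\ge1-6q\,n(\tau)\ge1/2$. Let $E_2$ be the event that the first $n$ rewards of $f$ have mean above $2q$ whenever $h(T/2)<n\le T$. By Hoeffding's inequality,
\[
\mathrm{P}(E_2^c)\le T\exp\big(-2q^2h(T/2)\big)\to0,
\]
since $q^2h(T/2)=\Theta(T^{1/25}/\log T)$.

Suppose that $E_1$ and $E_2$ occur. By induction, up to slot $\tau$ the arms $f$ and $g$ are pulled in $p$ only when under-explored, and they pay $0$. Indeed, a ready learner 2 then prefers $b$, and an exploiting learner 1 prefers learner 2 to its own estimated net reward $-q$. The count in Lemma~\ref{lem:count}(i) holds for all three versions of Step 2. So after slot $\tau$ the list for learner 2 has at least $\tau-Z_1(h(\tau)+1)>h(T)$ entries, each at most $q$.

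Step 3 never again makes a call in $p$. At every exploitation slot after $T/2$ the estimated net reward of $f$ exceeds $q$. By induction, $f$ is chosen in all these slots and the list for learner 2 never changes. There are at least $T/2-Z_1(h(T)+1)$ such slots, each with loss $3q-2q=q$. Hence $R_1(T)\ge(1/4-o(1))qT$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

We proved the regret bound of \cite[Theorem~1]{TS15} by comparing a greedy choice with an optimal one twice, on a single concentration event. The printed parameters do not give this bound. It holds for the unchanged algorithm when the quotas are set from the horizon, and for growing quotas after two changes in bookkeeping. DCZA uses similar counters with quotas that also grow in time, and we leave open whether it needs a similar correction.

\end{document}
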